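\documentclass[11pt]{article}

\usepackage{amssymb,amsmath,amsthm}
\usepackage{cite}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=red]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\sgn}{\mathrm{sgn}}
\newcommand{\clip}{\mathrm{clip}}
\newcommand{\sine}{\mathrm{sine}}

\begin{document}

\title{Minimax Lower Bounds for Ridge Combinations\\ by Resampling One Neuron}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A function on $[-1,1]^d$ is to be estimated from $n$ noisy values at random sites. It is assumed to be a combination of sinusoidal ridge functions whose inner and outer parameters have $\ell_1$ norms at most $v_0$ and $v_1$. Klusowski and Barron used constant weight codes and Fano's inequality to bound the minimax mean square error from below, both for large $d$ and for large $v_0$. A short, self-contained proof of both bounds is given here. The neurons of the target are drawn independently, and one of them is redrawn. The Cauchy--Schwarz and Bessel inequalities then show that no estimator is well correlated with the target. No packing set, hypothesis test, information inequality or posterior distribution is used. The constants are explicit, and every real $v_0\ge1$ is covered. The bounds for sigmoidal nets follow.
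\end{abstract}

\section{Introduction}

A ridge combination, or net with one hidden layer, is a weighted sum of neurons $\phi(\theta\cdot x-b)$. Since the directions $\theta$ are unknown, an estimator must find them among very many candidates. This note shows that lower bounds for the resulting risk can be obtained by looking at a single neuron.

For an activation function $\phi$ and positive $v_0,v_1$, let $\F_{v_0,v_1,\phi}$ be the closure, in the uniform norm on $B=[-1,1]^d$, of the finite sums
\begin{equation}\label{eq:ridge}
\textstyle\sum_k \beta_k\,\phi(\theta_k\cdot x-b_k),\qquad \|\theta_k\|_1\le v_0,\quad \sum_k|\beta_k|\le v_1,\quad b_k\in\mathbb{R}.
\end{equation}
We observe $n$ independent pairs $(X_i,Y_i)$ with $Y_i=f(X_i)+\varepsilon_i$. Throughout, $X_i$ has the uniform law $P$ on $B$, and $\varepsilon_i\sim N(0,1)$ is independent of $X_i$. Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L_2(P)$. The quantity of interest is the minimax risk
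\begin{equation}\label{eq:minimax}
R_{n,d}(\F)=\inf_{\hat f}\sup_{f\in\F}\E\|f-\hat f\|^2,
\end{equation}
in which $\hat f$ may be any $L_2(P)$-valued function of the data.

Upper bounds for such classes go back to Barron \cite{Barron1993}, \cite{Barron1994}. An $m$-term net has squared approximation error of order $v_1^2/m$ and estimation error of order $(md\log n)/n$, and the best $m$ gives $v_1((d\log n)/n)^{1/2}$. Bounds in which $d$ enters only through $\log d$ were obtained in \cite{KB2016}. In the other direction, Yang and Barron \cite{YB1999} derived lower bounds from metric entropy. Klusowski and Barron \cite[Theorem 1]{KB2017} then found lower bounds for the sine activation that display all four parameters, of orders
\begin{equation}\label{eq:rates}
\Big(\frac{v_0v_1^2\log(1+d/v_0)}{n}\Big)^{1/2}\qquad\text{and}\qquad\Big(\frac{dv_1^2\log(1+v_0/d)}{n}\Big)^{1/2}.
\end{equation}
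Their proof forms sparse sums of orthogonal sinusoids. It selects a separated family of these sums by quoting a bound for constant weight codes, reduces estimation to testing, bounds a mutual information, and applies Fano's inequality. This is also the standard method for convex aggregation \cite{JN2000}, \cite{Tsybakov2003} and for regression over $\ell_1$ balls \cite{RWY2011}, and it remains in use for neural nets \cite{BK2018}, \cite{MY2026}.

The closest earlier arguments that avoid codes come from sparse estimation. Duchi and Wainwright \cite{DW2013} use a generalized Fano inequality, which requires a mutual information bound and a count of the points in a Hamming ball. One can instead compute a Bayes risk. With independent coefficients, as in Donoho and Johnstone \cite{DJ1994} and Ndaoud \cite{Ndaoud2018}, the prior can leave the class, and this event must be controlled. Johnstone's prior with one spike in each of several blocks \cite[Section 8.6]{Johnstone2013} stays in the class, and there one analyzes the posterior location of a spike.

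We keep from \cite{KB2017} the idea of sparse sums of sinusoids with integer frequencies. The rest of the argument is replaced by Lemma~\ref{lmm:resample}, whose proof is a direct second moment calculation. Its ingredients are familiar. The prior is Maurey's random sum \cite{Pisier1981}, used for upper bounds in \cite{Barron1993}. Redrawing one variable is the device of the Efron--Stein inequality \cite{Steele1986}. Applying Cauchy--Schwarz to a likelihood ratio is the idea of Hammersley \cite{Hammersley1950} and Chapman and Robbins \cite{CR1951}, and in Bayesian form of Bobrovsky and Zakai \cite{BZ1976}. Bounding the correlation of an estimator with the signal, by second moments or by Bessel's inequality, is common in work on planted models \cite{Banks2016}, \cite{SW2025}. The contribution here is the way these are combined, which we have not seen elsewhere. The rates are those of \cite{KB2017}.

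\section{Results for sinusoidal nets}

Take $\phi(z)=\sqrt2\sin(\pi z)$, and denote the class by $\F_{v_0,v_1,\sine}$. Fix any positive constants $c_4,c_5$, numbered as in \cite{KB2017}. The hypotheses are the two conditions of that paper. The one intended for large $d$ is
\begin{equation}\label{eq:cond1}
1+\frac{d}{v_0}>\Big(\frac{c_4v_1^2n}{v_0\log(1+d/v_0)}\Big)^{1/v_0},
\end{equation}
and the one intended for large $v_0$ is
\begin{equation}\label{eq:cond2}
1+\frac{v_0}{d}>\Big(\frac{c_5v_1^2n}{d\log(1+v_0/d)}\Big)^{1/d}.
\end{equation}

\begin{theorem}\label{thm:lower}
Let $n,d$ be positive integers, and let $v_0\ge1$ and $v_1>0$ be real. Under \eqref{eq:cond1},
\begin{equation}\label{eq:high}
R_{n,d}(\F_{v_0,v_1,\sine})\ge c_6\min\Big\{v_1^2,\ \Big(\frac{v_0v_1^2\log(1+d/v_0)}{n}\Big)^{1/2}\Big\},
\end{equation}
with $c_6=\min\{1,\sqrt{c_4}\}/1200$. Under \eqref{eq:cond2},
\begin{equation}\label{eq:low}
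R_{n,d}(\F_{v_0,v_1,\sine})\ge c_7\min\Big\{v_1^2,\ \Big(\frac{dv_1^2\log(1+v_0/d)}{n}\Big)^{1/2}\Big\},
\end{equation}
with $c_7=\min\{1,\sqrt{c_5}\}/1200$.
\end{theorem}

The statement in \cite{KB2017} shows neither the minimum with $v_1^2$ nor the requirement $v_0\ge1$. Both are implicit in its proof, and the remark closing this section shows that the theorem is false if either is omitted.

All of the statistical work is done in the following lemma.

\begin{lemma}\label{lmm:resample}
Let $g_1,\dots,g_M$ be orthonormal in $L_2(P)$, with $|g_j|\le2$. For $a>0$ and an integer $m\ge1$, let $\F_0$ consist of all sums $a(g_{j_1}+\dots+g_{j_m})$, with repetitions allowed. Then
\begin{equation}\label{eq:lemma}
R_{n,d}(\F_0)\ge ma^2\Big(1-\frac mM\,e^{16na^2}\Big).
\end{equation}
\end{lemma}

\begin{proof}
Draw $J_0,J_1,\dots,J_m$ independently and uniformly from $\{1,\dots,M\}$, and generate the data from $f=a(g_{J_1}+\dots+g_{J_m})$. The spare index $J_0$ is independent of the data. It suffices to bound the average risk of an arbitrary estimator $\hat f$. We may assume that $s^2=\E\|\hat f\|^2$ is finite, since otherwise that risk is infinite.

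Exchanging $J_0$ and $J_1$ turns $f$ into $f+h$, where $h=a(g_{J_0}-g_{J_1})$. Given the indices, the likelihood ratio of $f+h$ to $f$ is $W=\prod_{i=1}^n\exp\{\varepsilon_ih(X_i)-h(X_i)^2/2\}$. The exchange preserves the law of the indices, so
\[
\E\langle\hat f,g_{J_1}\rangle=\E\big[W\langle\hat f,g_{J_0}\rangle\big].
\]
Integrating out the noise and using $|h|\le4a$ gives the first bound below, and Bessel's inequality gives the second:
\[
\E W^2=\E\exp\Big\{\sum_{i=1}^nh(X_i)^2\Big\}\le e^{16na^2},\qquad
\E\langle\hat f,g_{J_0}\rangle^2=\frac1M\sum_{j=1}^M\E\langle\hat f,g_j\rangle^2\le\frac{s^2}{M}.
\]
By symmetry in $J_1,\dots,J_m$ and Cauchy--Schwarz, $\E\langle\hat f,f\rangle=ma\,\E\langle\hat f,g_{J_1}\rangle\le\rho s$, where $\rho=mae^{8na^2}/\sqrt M$. Also $\|f\|^2\ge ma^2$, because the cross terms are nonnegative. Hence
\[
\E\|f-\hat f\|^2\ge ma^2-2\rho s+s^2\ge ma^2-\rho^2.\qedhere
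\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We first exhibit $M=\binom{d+k}{k}$ orthonormal members of $\F_{v_0,\sqrt2,\sine}$, each bounded by $2$, for an integer $k\ge2v_0/3$. Unless $1<v_0<2$, take $k=\lfloor v_0\rfloor$ and the Hartley functions \cite{Hartley1942}
\[
g_\theta(x)=\phi(\theta\cdot x+\tfrac14)=\cos(\pi\theta\cdot x)+\sin(\pi\theta\cdot x),\qquad\theta\in\mathbb{Z}_{\ge0}^d,\quad\|\theta\|_1\le k.
\]
They are orthonormal because $g_\theta g_{\theta'}=\cos(\pi(\theta-\theta')\cdot x)+\sin(\pi(\theta+\theta')\cdot x)$. If $1<v_0<2$, take $k=2$ and the $1+2d+\binom d2=\binom{d+2}{2}$ functions
\[
1,\qquad\sqrt2\sin(\pi x_i/2),\qquad\sqrt2\cos(\pi x_i),\qquad2\sin(\pi x_i/2)\sin(\pi x_j/2)\quad(i<j).
\]
These are orthonormal because the first three are orthonormal in one variable. The first three are single neurons, and the last equals $\cos(\pi(x_i-x_j)/2)-\cos(\pi(x_i+x_j)/2)$, so all lie in $\F_{1,\sqrt2,\sine}$.

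We now treat the two bounds together. Let $(H,c)$ be $(v_0\log(1+d/v_0),c_4)$ or $(d\log(1+v_0/d),c_5)$, so that the hypothesis reads $cv_1^2n/H<e^H$. In either case $H=H(v_0,d)$ increases in each argument and is homogeneous of degree one. Since $\binom{d+k}{k}$ is at least $(1+d/k)^k$ and at least $(1+k/d)^d$,
\[
\log M\ge H(k,d)\ge H(\tfrac23v_0,\tfrac23d)=\tfrac23H,\qquad\text{and}\qquad H\ge H(1,1)=\log2.
\]
Put $\delta=\min\{1,\sqrt c\}$, and choose
\[
r=\max\{1,\,v_1\sqrt{n/H}\},\qquad m=\lceil\delta r/3\rceil,\qquad a=\frac{v_1}{10r}.
\]
Then $m\le r$, so $\sqrt2ma\le v_1/7$, and the class of Lemma~\ref{lmm:resample} satisfies
\begin{equation}\label{eq:inclusion}
\F_0\subset\F_{v_0,v_1/7,\sine}\subset\F_{v_0,v_1,\sine}.
\end{equation}
Next, $m\le\frac34e^{H/2}$. For $m=1$ this holds because $e^H\ge2$. For $m>1$ we have $r=v_1\sqrt{n/H}$, and the hypothesis gives $m\le\frac23\delta r<\frac23e^{H/2}$. Finally, $16na^2\le H/6$, so that $(m/M)e^{16na^2}\le me^{-H/2}\le3/4$. Lemma~\ref{lmm:resample} yields
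\[
R_{n,d}(\F_0)\ge\frac{ma^2}{4}\ge\frac{\delta v_1^2}{1200\,r}=\frac{\delta}{1200}\min\Big\{v_1^2,\ \Big(\frac{v_1^2H}{n}\Big)^{1/2}\Big\}.\qedhere
\]
\end{proof}

\textbf{Remark}. When $v_1^2n\ge H$, the minimum is attained by its second term, and \eqref{eq:high} and \eqref{eq:low} are exactly the bounds printed in \cite{KB2017}. The proof there needs this inequality up to a constant, because its code weight is of order $v_1\sqrt{n/H}$ and must be at least one. The minimum cannot be dropped in general. The estimator $\hat f=0$ has risk at most $2v_1^2$, whereas \eqref{eq:cond1} and \eqref{eq:cond2} hold for all small $v_1$ and the rates \eqref{eq:rates} are linear in $v_1$. Nor does the minimum lose anything. On any range of parameters where a constant multiple of a rate in \eqref{eq:rates} is a valid lower bound, that rate is $O(v_1^2)$, and so the minimum has the same order as the rate.

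As for $v_0$, the proof in \cite{KB2017} takes it to be a positive integer, and arbitrarily small $v_0$ must be excluded. Members of the class oscillate by at most $2\sqrt2\pi v_0v_1$ on $B$, so the mean of the $Y_i$ has risk at most $1/n+8\pi^2v_0^2v_1^2$. Take $v_1=1$, $v_0=1/n$, and $d$ so large that \eqref{eq:cond1} holds and $v_0\log(1+d/v_0)\ge n$. The risk then tends to zero as $n$ grows, while the right side of \eqref{eq:high} equals $c_6$.

\section{Implications for neural nets}

As in \cite[Section 3]{KB2017}, the bounds pass to sigmoidal nets once a sinusoid is written as a mixture of sigmoids. We use the sign function and $\clip(z)=\max\{-1,\min\{1,z\}\}$. A sine neuron has the form $\psi(z)=\phi(v_0z-b)$, where $z=(\theta/v_0)\cdot x\in[-1,1]$ and $\|\theta/v_0\|_1\le1$. For such $z$,
\begin{align*}
\psi(z)&=\tfrac12\big(\psi(1)+\psi(-1)\big)+\tfrac12\int_{-1}^1\psi'(u)\,\sgn(z-u)\,du,\\
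\psi(z)&=\psi(-1)+\psi'(1)+\psi'(-1)\,\clip(z)+\int_{-1}^1\psi''(u)\,\clip(z-u-1)\,du.
\end{align*}
The second line is Taylor's formula at $-1$, combined with $(z-u)_+=1+\clip(z-u-1)$. Both integrals are uniform limits of finite sums, and the constant $1$ is a neuron of either type.

Since $|\psi^{(j)}|\le\sqrt2(\pi v_0)^j$, the outer $\ell_1$ norms of the two representations are, for $v_0\ge1$, at most
\[
\sqrt2(1+\pi v_0)\le7\sqrt2\pi v_0\qquad\text{and}\qquad\sqrt2(1+2\pi v_0+2\pi^2v_0^2)\le7\sqrt2\pi(v_0^2+1).
\]
The last step uses $2v_0\le2+v_0^2/2$. Thus each class named below contains $\F_{v_0,v_1/7,\sine}$, and by \eqref{eq:inclusion} it contains $\F_0$. This recovers Corollary 1 of \cite{KB2017}.

\begin{corollary}\label{cor:sigmoid}
Theorem~\ref{thm:lower} remains true, with the same constants, when $\F_{v_0,v_1,\sine}$ is replaced by $\F_{1,\sqrt2\pi v_0v_1,\sgn}$ or by $\F_{2,\sqrt2\pi(v_0^2+1)v_1,\clip}$.
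\end{corollary}

\section{Discussion}

The proof shows where the rates come from. A neuron whose weight $a$ is a small multiple of $((\log M)/n)^{1/2}$ cannot be located among $M$ orthogonal candidates. The outer constraint allows about $v_1/a$ such neurons, and each adds about $a^2$ to the risk, for a total of order $v_1((\log M)/n)^{1/2}$. Sampling with replacement makes the neurons independent while keeping every draw in the class. This is why a likelihood ratio for one neuron suffices.

Conditions \eqref{eq:cond1} and \eqref{eq:cond2} serve only to keep $m$ well below $M$. Without them, let $v_0$ be an integer and $M=\binom{d+v_0}{d}$. Applying Lemma~\ref{lmm:resample} to the Hartley functions with $a^2=\min\{v_1^2/m^2,\ \log(M/(2m))/(16n)\}$ gives
\[
R_{n,d}(\F_{v_0,v_1,\sine})\ge\frac12\min\Big\{\frac{v_1^2}{m},\ \frac{m\log(M/(2m))}{16n}\Big\}\qquad\text{for every integer }1\le m<M/2.
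\]
The two terms have the same form as the approximation and estimation errors in the upper bounds.

The argument does use the boundedness of the neurons, in the estimate of $\E W^2$. The separate result of \cite{KB2017} on Hermite polynomial nets with Gaussian design concerns unbounded neurons, and it is not reproved here.

\end{document}
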